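# The Price of Inference-Level Memory: An Exact Pass–Memory–Variance Trade-off for Networks with Wide Black-Box Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order fine-tuning seeks a low-variance gradient estimate from a constant number of forward passes and the memory of inference. We determine the best that any algorithm can achieve under such a budget, in the worst case over chains of $L$ smooth layers of sufficiently large polynomial width that are accessed by local calls. A call may return the value and all derivatives of one layer at any point, and memory may be encoded arbitrarily. With room for $s$ activations and an expected cost of $t$ passes, the optimal squared correlation with the gradient is $\min\{1,t/\kappa_s(L)\}$, up to an error that vanishes with the width. Here $\kappa_s(L)$ is the overhead of Griewank's binomial checkpointing, previously known to be optimal among checkpointing schedules. In this model, therefore, constant correlation from a constant number of passes requires memory polynomial in the depth. The main tool is a communication lower bound for products of random rotations. It also shows that $p$ forward sweeps through a wide linear network recover at most a $p/L+o(1)$ fraction of the gradient, even with full access to the weights, if memory is sufficiently far below the size of one weight matrix.

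## 1 Introduction

Backpropagation computes a gradient in the time of a few forward passes, but it stores activations from every layer. Inference keeps only the current activation of each example. Much of memory-efficient training tries to combine the time of the first with the memory of the second.

MeZO (Malladi et al., 2023) meets both budgets with two perturbed forward passes, at the cost of a variance proportional to the number of parameters. GRZO (Tan et al., 2026) keeps the same budgets and reduces the variance by up to the batch size $B$. It does so through hooks inside each layer, which give every example its own perturbation.

Hooks allow much more than this. An estimator could read or perturb activations, propagate tangents, keep compressed sketches, or differentiate one layer at a time. Lower bounds for function-value queries do not constrain such methods. This raises a basic question: **how accurate can any gradient estimator be within a given budget of passes and activation memory?**

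We answer this question for wide layers accessed through local calls. Our contributions are:

- **An exact law.** With memory for $s$ activations and $t$ passes in expectation, the worst-case optimal squared correlation tends to $\min\{1,t/\kappa_s(L)\}$ as the width grows (Theorem 1). The law holds within a factor of 8 when all layers are trainable and contribute equally (Theorem 2).
- **The value of the mini-batch.** At inference-level memory $s=B$, the optimal relative second moment of an unbiased estimator is of order $L^{1/B}$, for fixed $B$ and $t$ (Corollary 1).
- **A bound for forward-only methods.** In a wide linear network with memory well below one weight matrix, each forward sweep yields one layer of the gradient and essentially nothing more. This holds even if the weights can be read in full (Theorem 3).

The matching algorithms are classical. The contribution is the lower bounds.

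## 2 Background and Related Work

### 2.1 Zeroth-Order and Forward-Mode Estimators

Besides weight perturbation, forward-only estimators use random tangents (Baydin et al., 2022) and activation perturbations (Ren et al., 2023). Panchal et al. (2025) compare specific estimators of this kind with checkpointed backpropagation and find in favor of the latter. Zeroth-order lower bounds (Duchi et al., 2015; Kerger, 2026; Zhang et al., 2026) treat the entire loss as one black box and do not restrict memory.

### 2.2 Reducing Activation Storage

Checkpointing stores a few activations and recomputes the rest (Griewank, 1992; Chen et al., 2016). Griewank's binomial schedule is optimal among such schedules (Grimm et al., 1996; Griewank and Walther, 2000). A closely related problem is the reversal of hash chains (Coppersmith and Jakobsson, 2002).

These optimality results assume that memory holds whole activations and that layers are processed in reverse order. Randomized differentiation (Oktay et al., 2021) and activation compression (Chen et al., 2021) drop the first assumption. Zeroth-order and forward-mode methods drop the second. Our lower bound makes neither assumption and permits approximate answers.

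### 2.3 Lower-Bound Techniques

Lemma 3 extracts a checkpointing schedule from an arbitrary algorithm. It adapts the *ex post facto* pebbling argument of Dwork et al. (2005); see also Alwen and Serbinenko (2015).

The main new ingredient is Lemma 2, a linear analogue of pointer chasing (Nisan and Wigderson, 1993). Ordinary pointer chasing does not suffice here, because a $d\times d$ permutation matrix takes about as much space as one vector. We need hardness for messages far longer than a vector, and we must control partial correlations. Related memory bounds in linear algebra and optimization appear in Dagan et al. (2019) and Marsden et al. (2022).

## 3 Method

### 3.1 The Layer-Call Model

A network maps example $i\in\{1,\dots,B\}$ through
$$h_l^i=f_l(h_{l-1}^i;\theta_l),\qquad l=1,\dots,L.$$
The objective is $F(\theta)=\frac1B\sum_i\ell(h_L^i)$, with $\ell$ known. Let $g$ be its gradient with respect to the trainable parameters.

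A **call** specifies a layer $l$ and any point $(h,\theta_l)$. It returns the value and all derivatives of $f_l$ at that point, including the full Jacobian.

An algorithm keeps $S$ bits between calls. It has free access to the inputs $h_0^i$, a clock and an unlimited random seed, and its computation is unrestricted. After each call it updates its memory and may append $\Lambda$ bits to a write-only log. The estimate $\hat g$ is any function of the log, the inputs and the seed. For example, it may be the sum of logged parameter updates. Some limit on $\Lambda$ is necessary, since otherwise the log could contain every Jacobian.

A forward pass over the batch takes $BL$ calls. We measure cost in **passes** and accuracy by **alignment**:
$$
t=\frac{\mathbb E[\text{number of calls}]}{BL},\qquad
\gamma=\frac{(\mathbb E\langle\hat g,g\rangle)^2}{\mathbb E\|\hat g\|^2\;\mathbb E\|g\|^2}.
$$
Expectations include the network when it is random, and $\gamma=0$ for the zero estimator. Every estimator has $\mathbb E\|\hat g-g\|^2\ge(1-\gamma)\mathbb E\|g\|^2$. An unbiased estimator has relative variance $1/\gamma-1$.

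MeZO and GRZO belong to this model. They use $t=2$, store $O(B)$ activations, and regenerate their perturbations from the seed.

### 3.2 The Matching Estimator

For $s\ge0$, put $\beta(s,0)=0$ and $\beta(s,u)=\binom{s+u-1}{s}$ for $u\ge1$. Define
$$
c_s(L)=\sum_{u\ge0}\bigl(L-\beta(s,u)\bigr)_+,\qquad \kappa_s(L)=\frac{c_s(L)}{L}. \tag{1}
$$

Binomial checkpointing backpropagates one example in $c_s(L)$ calls (Appendix C.1). It keeps one adjoint vector and $s$ activations, counting the working activation. Processing the examples one after another gives $g$ in $\kappa_s(L)$ passes.

For a smaller budget, run this procedure with probability $\pi=\min\{1,t/\kappa_s(L)\}$ and return $g/\pi$. Otherwise return zero. In exact arithmetic this estimator is unbiased and has alignment $\pi$ on every differentiable network with $g\ne0$.

### 3.3 The Hard Networks

Fix $s\ge1$ and a width parameter $n$. Put $d=\lceil n^{3/4}\rceil$ and $\rho=1/(8(s+1))$. An activation is a pair $(x,v)\in\mathbb R^n\times\mathbb R^d$.

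Draw independent uniform **keys** $x_l^i\in\{\pm1\}^n$ for $0\le l\le L$. Condition on their being *separated*, meaning that $\|x_l^i-x_l^j\|>2\rho\sqrt n$ whenever $i\ne j$ and $l<L$. Independently, draw Haar-distributed **experts** $Q_l^i\in SO(d)$ for $1\le l\le L$.

Let $\psi$ be smooth, equal to 1 on $[0,\frac14]$ and equal to 0 on $[\frac12,\infty)$. Each layer is a mixture of linear experts:
$$
f_l(x,v;\theta_l)=\sum_{i=1}^B\psi\!\left(\frac{\|x-x_{l-1}^i\|^2}{\rho^2n}\right)\bigl(x_l^i,\;Q_l^i(v+\theta_l)\bigr). \tag{2}
$$
The inputs are $(x_0^i,0)$. The loss is $\ell(x,v)=\langle\mathbf e,v\rangle$ for a fixed unit vector $\mathbf e$, and the parameters $\theta_l\in\mathbb R^d$ start at zero.

The objective is linear in $\theta$. Its gradient blocks are
$$
g_l=\frac1B\sum_i g_l^i,\qquad g_l^i=(Q_l^i)^\top g_{l+1}^i,\qquad g_{L+1}^i=\mathbf e. \tag{3}
$$
Every $g_l^i$ is a unit vector, so gradients neither vanish nor explode.

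One activation of the unperturbed network takes $n$ bits. For large $n$, a further $n/2$ bits can hold many copies of the entire parameter vector at $O(\log n)$-bit precision. The lower bounds therefore allow gradient buffers, optimizer states and multi-step procedures.

## 4 Theoretical Analysis

The proofs are in Appendices A–D.

**Assumption 1.** The network is drawn from (2), with $L\ge2$ and $B,s\ge1$. The algorithm has $S\le(s+\frac12)n$ and $\Lambda\le n$. It never makes more than $T$ calls, where $T\ge B$. The width is large enough that
$$\varepsilon:=100\,L^3\,T^{3/2}s^{1/2}n^{-1/4}<1 .$$

The cap $T$ affects only the required width. Taking $T=BL^2$ already permits exact backpropagation with $s=1$.

**Theorem 1 (Exact trade-off).** *Under Assumption 1, with only $\theta_1$ trainable, every algorithm satisfies*
$$\gamma\le\frac{t}{\kappa_s(L)}+\varepsilon .$$
*If $T<c_s(L)$, then $\gamma\le\varepsilon$. For fixed $L,B,s,t$ and $T\ge BL^2$, the optimal alignment converges to $\min\{1,t/\kappa_s(L)\}$ as $n\to\infty$.*

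For a single example and a fixed call budget, the threshold is sharp to one call. With $c_s(L)$ calls the gradient can be computed. With one call fewer, every estimate is asymptotically uncorrelated with it.

When all layers are trainable, an algorithm can concentrate on the upper layers, whose gradients are cheaper. This gains at most a constant factor.

**Theorem 2 (All layers trainable).** *Under Assumption 1, with $\theta_1,\dots,\theta_L$ trainable, every algorithm satisfies*
$$\gamma\le\frac{8t}{\kappa_s(L)}+\varepsilon .$$

**How the overhead depends on memory.** Appendix C.1 shows that
$$
\kappa_s(L)\ge\frac{\log L}{2\log(s+1)},\qquad
\kappa_s(L)\sim\frac{s}{s+1}(s!\,L)^{1/s}\quad(s\text{ fixed},\ L\to\infty). \tag{4}
$$

**Corollary 1 (Inference-level memory).** *In the setting of Theorem 1:*

1. *Alignment $\gamma>\varepsilon$ from $t$ passes requires $s+1\ge L^{(\gamma-\varepsilon)/(2t)}$.*
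2. *With $s=B$, every unbiased estimator has*
$$\frac{\mathbb E\|\hat g\|^2}{\mathbb E\|g\|^2}\ge\frac{1}{t/\kappa_B(L)+\varepsilon}.$$
*For fixed $B,t$ and $\varepsilon\le1/L$, this bound is of order $L^{1/B}$. The estimator of Section 3.2 matches it.*

The last result does not treat layers as black boxes. Consider the linear network $v_l=Q_l(v_{l-1}+\theta_l)$, with independent Haar matrices $Q_l\in SO(d)$ and loss $\langle\mathbf e,v_L\rangle$. A **forward sweep** shows the algorithm $Q_1,\dots,Q_L$ in full, one at a time and in that order.

**Theorem 3 (Forward-only algorithms).** *On this network, an algorithm that uses $p\le L$ forward sweeps, $S$ bits of memory and $\Lambda$ logged bits per layer visit satisfies*
$$\gamma\le\frac pL+\frac{54L^6\sqrt{S+\Lambda}}{d}.$$
*If $p<L$, its alignment with the first-layer gradient is at most the second term. Storing one adjoint vector suffices to attain $\gamma=p/L$, up to rounding.*

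**Why the bounds hold.** A short message about a random rotation can make its action predictable only on a subspace of small dimension. To carry the gradient through a layer, this subspace must overlap the incoming adjoint, which requires earlier progress at the layer above. The layers must therefore be visited in reverse order (Appendix A). Each visit needs an activation that is either recomputed or stored almost in full (Appendix B). A successful run thus contains a legal checkpointing schedule, whose length can be counted (Appendix C).

**Comparison with GRZO.** GRZO uses the mini-batch as $B$ perturbation directions, and its variance remains proportional to the parameter count. The optimal estimator above uses the same inference footprint as $B$ checkpoint slots for one example at a time. Its cost is independent of the parameter count and falls quickly with $B$ (Table 1). When individual layers can be differentiated, limited activation memory therefore forces a penalty in the depth, but none in the number of parameters.

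| Depth | $s=1$ | $s=2$ | $s=4$ | $s=16$ |
|---|---|---|---|---|
| $L=32$ | 16.5 | 5.4 | 3.3 | 2.4 |
| $L=1024$ | 512.5 | 30.2 | 9.1 | 3.9 |

*Table 1: The number of passes $\kappa_s(L)$ for an exact gradient, computed from (1). Every layer call counts as one unit.*

## 5 Conclusion

For wide networks accessed through local calls, the worst-case trade-off among passes, memory and gradient accuracy is exactly that of binomial checkpointing. No choice of perturbations, sketches or compressed encodings improves it. A method that achieves constant variance in constant passes at inference-level memory, at every depth, must use additional structure in the network. Whether the same law holds for standard dense networks, with cost measured in matrix–vector products, remains open.

## Limitations

Theorems 1 and 2 are worst-case oracle bounds. The hard networks are purpose-built mixtures of experts with uncorrelated per-example gradients. The bounds do not apply to every architecture. They also exclude methods that use a global description of a layer, such as the analytic inverses of reversible networks (Gomez et al., 2017).

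The width requirement is polynomial but large. With $T=BL^2$ it reads $n\gg B^6L^{24}s^2$, so the lower bounds are asymptotic and give no numerical guarantee for current language models.

The model does not charge for memory used within one call, and it charges a derivative call the same as a value call. Both conventions strengthen the lower bounds but understate the practical cost of checkpointing. We report no experiments.

## Appendix A: Gradients Must Be Computed in Reverse Order

Write $P_A$ for the orthogonal projection onto a subspace $A$. Write $\mathrm{KL}(\mu)$ for the relative entropy of $\mu$ with respect to Haar measure, in nats.

We use one external result. For $d\ge3$, every probability measure $\mu$ on $SO(d)$ satisfies
$$W_2(\mu,\mathrm{Haar})^2\le\frac{8\,\mathrm{KL}(\mu)}{d-2}, \tag{5}$$
where $W_2$ is the Wasserstein distance for the Frobenius norm. This follows from the log-Sobolev inequality on $SO(d)$ with constant $4/(d-2)$ (Meckes, 2019, Chapter 5) and the theorem of Otto and Villani (2000).

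### A.1 The Predictable Subspace of a Rotation

**Lemma 1.** *Let $d\ge4$ and $1\le k\le d$. For every law $\mu$ on $SO(d)$ there is a subspace $A(\mu)$ of dimension less than $k$ such that*
$$\mathbb E_{Q\sim\mu}\|P_YQ^\top z\|^2\le\eta(\mu):=\frac{2k}{d}+\frac{32\,\mathrm{KL}(\mu)}{kd}$$
*for every unit vector $z\perp A(\mu)$ and every subspace $Y$ of dimension at most $k$. For Haar measure one may take $A(\mu)=\{0\}$.*

*Proof.* Let $w(z)=\max_{\dim Y\le k}\mathbb E_\mu\|P_YQ^\top z\|^2$. Choose $z_1,\dots,z_k$ successively, with $z_j$ maximizing $w$ over the unit vectors orthogonal to $z_1,\dots,z_{j-1}$. Let $Y_j$ attain $w(z_j)$, and set $A(\mu)=\mathrm{span}(z_1,\dots,z_{k-1})$.

The values $w(z_j)$ are nonincreasing. Every unit $z\perp A(\mu)$ therefore has
$$w(z)\le w(z_k)\le\frac1k\,\mathbb E_\mu\phi^2,\qquad \phi(Q)^2:=\sum_{j=1}^k\|P_{Y_j}Q^\top z_j\|^2 .$$
Since the $z_j$ are orthonormal, $\phi$ is 1-Lipschitz in the Frobenius norm. Also $\mathbb E_{\mathrm{Haar}}\phi^2\le k^2/d$. By (5),
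$$(\mathbb E_\mu\phi^2)^{1/2}\le\frac{k}{\sqrt d}+\sqrt{\frac{8\,\mathrm{KL}(\mu)}{d-2}} .$$
Squaring and using $d-2\ge d/2$ gives the bound. Under Haar measure, $w(z)=k/d$ for every unit $z$. ∎

### A.2 The Communication Bound

Consider independent Haar matrices $Q_l^i$ and the vectors $g_l^i$ of (3). A **protocol** has $T$ steps. At each step, the earlier messages determine at most one matrix to be *read*. An $M$-bit message is then written as a function of that matrix and the earlier messages.

Let $\mathcal F_\tau$ be generated by the first $\tau$ messages. Let $m_i$ be the largest $m\ge0$ such that $Q_L^i,Q_{L-1}^i,\dots,Q_{L-m+1}^i$ is a subsequence of the matrices read.

**Lemma 2.** *For every protocol and all $i,l$,*
$$\mathbb E\Bigl[\mathbf 1\{l\le L-m_i\}\,\bigl\|\mathbb E[g_l^i\mid\mathcal F_T]\bigr\|^2\Bigr]\le\varepsilon_1:=\frac{54L^3T\sqrt{TM}}{d}.$$

*Proof.* We may assume $M\ge1$ and $\varepsilon_1<1$. Then $d\ge4$ and $k:=\lceil\sqrt{TM}\rceil\le d$.

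**Posterior structure.** The inputs that produce a given sequence of messages form a product set. Given $\mathcal F_\tau$, the matrices are therefore independent, and each is Haar-distributed conditioned on a set. That set changes only when the matrix is read.

The relative entropies of these posteriors sum to the negative log-probability of the message sequence. Their expected sum is thus at most $TM\ln2$.

Fix $i$ and omit it from the notation. Let $A_l(\tau)$ and $\eta_l(\tau)$ be given by Lemma 1 for the posterior of $Q_l$ at time $\tau$. We take $A_l(\tau)=\{0\}$ until $Q_l$ is first read, and we change it only when $Q_l$ is read. Then
$$\mathbb E\,\eta_l(\tau)\le\frac{2k}{d}+\frac{32\,TM\ln2}{kd}\le\bar\eta:=\frac{27\sqrt{TM}}{d}.$$

**One layer.** Define
$$a_l(\tau)=\|P_{A_l(\tau)}g_{l+1}\|,\qquad
\xi_l(\tau)=\|P_{A_{l-1}(\tau)}Q_l^\top(I-P_{A_l(\tau)})g_{l+1}\|,$$
the latter for $l\ge2$. Splitting $g_{l+1}$ along $A_l(\tau)$ in the identity $g_l=Q_l^\top g_{l+1}$ gives
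$$a_{l-1}(\tau)\le a_l(\tau)+\xi_l(\tau). \tag{6}$$

Given $\mathcal F_\tau$, both subspaces are fixed and $g_{l+1}$ is independent of $Q_l$. Lemma 1 yields $\mathbb E\,\xi_l(\tau)^2\le\bar\eta$. Hence the maximum $\xi_*$ over $2\le l\le L$ and $1\le\tau\le T$ satisfies
$$\mathbb E\,\xi_*^2\le(L-1)T\bar\eta.$$

**All layers.** We claim that if $Q_L,\dots,Q_l$ is not a subsequence of the reads up to time $\tau$, then
$$a_l(\tau)\le(L-l)\,\xi_* . \tag{7}$$

We use downward induction on $l$. If $Q_l$ has not been read, then $a_l(\tau)=0$. This covers the case $l=L$.

Otherwise, let $\tau'\le\tau$ be the last time $Q_l$ was read. The sequence $Q_L,\dots,Q_{l+1}$ is not a subsequence of the reads up to $\tau'$, since appending the read at $\tau'$ would contradict the hypothesis. By (6) and induction,
$$a_l(\tau)=a_l(\tau')\le a_{l+1}(\tau')+\xi_*\le(L-l)\xi_* .$$

**Posterior mean.** The event $\{l\le L-m_i\}$ belongs to $\mathcal F_T$, and (7) holds on it at $\tau=T$. Write
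$$\mathbb E[g_l\mid\mathcal F_T]=\mathbb E[Q_l^\top P_{A_l(T)}g_{l+1}\mid\mathcal F_T]+\mathbb E[Q_l^\top(I-P_{A_l(T)})g_{l+1}\mid\mathcal F_T].$$
On that event, the first term has norm at most $(L-1)\mathbb E[\xi_*\mid\mathcal F_T]$. The second has squared norm at most $\eta_l(T)$, by Jensen's inequality and Lemma 1 with $Y$ equal to its span. The quantity in the lemma is therefore at most
$$2(L-1)^3T\bar\eta+2\bar\eta\le2L^3T\bar\eta=\varepsilon_1.\qquad∎$$

## Appendix B: Activations Must Be Stored or Recomputed

A call to layer $l$ **hits** expert $(i,l)$ if its argument satisfies $\|x-x_{l-1}^i\|\le\rho\sqrt n$. By separation, a call hits at most one expert.

We strengthen the oracle so that a hit returns $(i,x_{l-1}^i,x_l^i,Q_l^i)$ and a miss returns a fixed symbol. These answers determine $f_l$ near the queried point. Let $w^i$ be the word over $\{1,\dots,L\}$ that lists, in order, the layers at which experts of example $i$ are hit.

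For a word $w_1\cdots w_N$, call a letter $l\ge2$ **live** at the cut $\tau$ if it occurs in $w_{\tau+1}\cdots w_N$ before any occurrence of $l-1$ there. The word is **$s$-admissible** if no letter is live at the cut 0 and at most $s$ letters are live at every cut. Live letters correspond to activations that will be used without first being recomputed.

**Lemma 3.** *Under Assumption 1, all the words $w^i$ are $s$-admissible with probability at least $1-2^{-n/8}$.*

*Proof.* Fix the seed and the experts. We first draw the keys without conditioning on separation.

**One guess.** If a point lies within $\rho\sqrt n$ of a key, their signs differ in at most $\rho^2n$ coordinates. The binary entropy satisfies $H(\rho^2)\le2\rho$. A fixed point therefore lies this close to a uniform key with probability at most
$$q:=2^{-(1-2\rho)n}.$$
In particular, $q\le2^{-7n/8}$ and $q^{s+1}=2^{-(s+3/4)n}$.

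**Several guesses.** Start the algorithm at a fixed time from a fixed memory state. Call a key *exposed* if it is an input or has been returned since this start. A *surprise* is a hit on $(i,l)$ while $x_{l-1}^i$ is unexposed. We claim that
$$\Pr[\text{the keys are separated and at least }j\text{ surprises occur}]\le(TBL\,q)^j. \tag{8}$$

There are at most $(TBL)^j$ possible lists of times and experts for the first $j$ surprises. Fix one list. Consider a modified run that answers the listed calls as hits on the listed experts, and tests all other calls only against exposed keys.

In this run, the unexposed keys remain independent and uniform given the past. Each listed call therefore lands near its key, while that key is unexposed, with conditional probability at most $q$. If the keys are separated and the list is correct, the modified run agrees with the real one through the $j$-th surprise. This proves (8).

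**Union over memory states.** A hidden key $x_{l-1}^i$ is returned only by hits on $(i,l-1)$ and $(i,l)$. Distinct letters that are live at a cut therefore give distinct surprises in the run started from that cut.

Apply (8) with $j=1$ to the initial state, and with $j=s+1$ to every later time and each of the $2^S$ states. The probability that the keys are separated and some word is not admissible is at most
$$TBL\,q+T\,2^S(TBL\,q)^{s+1}\le2(TBL)^{s+2}2^{-n/4}.$$

The conditions $\varepsilon<1$ and $T\ge B$ imply $(2TBL)^{s+2}\le2^{n/8}$. The last expression is then at most $\frac12\,2^{-n/8}$. Separation fails with probability at most $B^2Lq\le\frac12$, so conditioning on it at most doubles the bound. ∎

## Appendix C: Counting Calls

### C.1 The Binomial Schedule

For $s,u\ge1$,
$$\beta(s,u)=\beta(s-1,u)+\beta(s,u-1)=\sum_{j=1}^u\beta(s-1,j), \tag{9}$$
and $\beta(s,u)/u$ is nondecreasing in $u$.

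We recall Griewank's schedule in our counting convention. It reverses $m$ layers whose input is available, using $s$ slots. If $m=1$, one call suffices. Otherwise, choose $u$ with $\beta(s,u)<m\le\beta(s,u+1)$ and put
$$j=\min\{\beta(s,u),\;m-\beta(s-1,u)\}.$$
Advance $j$ layers and hold the result in one slot. Reverse the upper $m-j$ layers with $s-1$ slots, and then the lower $j$ layers with $s$ slots.

This choice gives $1\le j<m$ and
$$\beta(s,u-1)\le j\le\beta(s,u),\qquad \beta(s-1,u)\le m-j\le\beta(s-1,u+1).$$
In particular, $m-j=1$ when $s=1$. For each $v\ge1$, the numbers $j-\beta(s,v-1)$ and $m-j-\beta(s-1,v)$ are both nonnegative or both nonpositive. Summing their positive parts and using (9) gives
$$c_s(m)=j+c_{s-1}(m-j)+c_s(j).$$
By induction, the schedule makes exactly $c_s(m)$ calls.

Now let $s\ge1$, $L\ge2$ and $r=\min\{u:\beta(s,u)\ge L\}$, so that $r\ge2$. For $u\le r-1$ we have $\beta(s,u)\le uL/(r-1)$. Summing in (1) gives
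$$r/2\le\kappa_s(L)\le r. \tag{10}$$
Since $L\le\beta(s,r)\le(s+1)^{r-1}$, the first part of (4) follows.For the second part, use $c_s(L)=rL-\beta(s+1,r-1)$. For fixed $s$, we have $r\sim(s!L)^{1/s}$ and $\beta(s+1,r-1)\sim rL/(s+1)$.

### C.2 Lengths of Admissible Words

Part (a) of the next lemma is the classical optimality of the binomial schedule. We prove it directly for admissible words, together with the bound for partial reversals needed in Theorem 2.

**Lemma 4.** *Let $s\ge1$, and let $w$ be an $s$-admissible word of length $N$ over $\{1,\dots,L\}$ that contains $L,L-1,\dots,L-m+1$ as a subsequence.*

*(a) If $m=L$, then $N\ge c_s(L)$.*

*(b) In all cases, $N\ge m\,\kappa_s(L)/8$.*

*Proof.*

**Deleting letters.** Removing all occurrences of a letter $l$, and relabeling the others in order, preserves admissibility. Only the status of $l+1$ can change. If it becomes live at some cut, then $l$ was live at that cut before the deletion.

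**Chains and groups.** Consider an $s$-admissible word over $\{1,\dots,b\}$, with $s\ge1$. Suppose it contains $b,b-1,\dots,a$ at positions $\tau_b<\dots<\tau_a$.

The *parent* of an occurrence of $l\ge2$ is the latest earlier occurrence of $l-1$. It exists because nothing is live at the cut 0. A letter is live at a cut exactly when the cut separates one of its occurrences from that occurrence's parent.

Following parents from $\tau_l$ gives a chain $C_l$. It ends at an occurrence of 1, which we call its *root*. The parent map preserves order weakly, and the parent of $\tau_l$ precedes $\tau_{l-1}$. The roots are therefore weakly ordered, and the letters in $[a,b]$ that share a root form an interval. Call these intervals *groups*, and number them $G_1,G_2,\dots$ from the top.

For a group $G=[y,z]$, let $w^G$ consist of the positions on $C_y,\dots,C_z$ whose letters are at least $y$. It contains $z,\dots,y$ as a subsequence, and it contains the parent of each of its occurrences of a letter above $y$.

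We claim that $w^G$, relabeled, is $(s-1)$-admissible. Suppose a letter is live in $w^G$ at some cut. That letter exceeds $y$ and is also live in the original word. The cut lies after the common root and before $\tau_y$. The chain $C_y$ therefore crosses it, so a letter at most $y$ is live in the original word as well. This leaves room for at most $s-1$ live letters in $w^G$.

**Two counting statements.** For $u\ge1$ and an $s$-admissible word over $\{1,\dots,b\}$, we prove:

- **(i)** If $s\ge0$, the word contains $b,\dots,1$, and every letter occurs at most $u$ times, then $b\le\beta(s,u)$.
- **(ii)** If $s\ge1$, the word contains $b,\dots,2$, letter 1 occurs $k$ times, and every other letter occurs at most $u$ times, then $b-1\le k\,\beta(s-1,u)$.

For (i), use induction on $s$. If $s=0$ then $b\le1$, because letter 2 would be live just before it occurs.

Let $s\ge1$. Chains with different roots are disjoint, and each of $G_1,\dots,G_{j-1}$ has a chain that passes through every letter of $G_j$. Every letter therefore occurs at most $u-j+1$ times in $w^{G_j}$. In particular, there are at most $u$ groups. Induction and (9) give
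$$b=\sum_j|G_j|\le\sum_{j=1}^u\beta(s-1,u-j+1)=\beta(s,u).$$

For (ii), there are at most $k$ groups. By (i), each has size at most $\beta(s-1,u)$.

**Proof of (a).** By deletion and (i), at most $\beta(s,u)$ letters occur $u$ times or fewer. This also holds for $u=0$, since every letter occurs. Hence
$$N=\sum_{u\ge0}\#\{\text{letters occurring more than }u\text{ times}\}\ge c_s(L).$$

**Proof of (b).** Assume $m\ge1$ and put $u=\lfloor2N/m\rfloor$. At least $m/2$ of the top $m$ letters occur at most $u$ times. Call these letters *light*.

If $m\ge L/2$, keep only the light letters. Then (i) gives $L\le4\beta(s,u)$.

If $m<L/2$, one of the bottom $L-m$ letters occurs $k\le2N/L\le(u+1)m/L$ times. Keep that letter and the light letters. Then (ii) gives $m/2\le k\,\beta(s-1,u)$, so by (9),
$$L\le2(u+1)\,\beta(s-1,u)\le2\,\beta(s,2u).$$

In both cases $L\le\beta(s,4u)$, because $\beta(s,u)/u$ is nondecreasing. By (10), $\kappa_s(L)\le4u\le8N/m$. ∎

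## Appendix D: Proofs of the Main Results

### D.1 Reduction to Reverse Visits

Fix the keys and the seed. The algorithm is then a protocol in the sense of Appendix A.2. A hit reads one expert, a miss reads none, and the message consists of the new memory state and log entry. We pad a halted run with empty steps.

The message length is $M=S+\Lambda\le\frac52sn$. Since $d\ge n^{3/4}$,
$$\varepsilon_1+2^{-n/8}\le\varepsilon .$$

Let $\mathcal F$ be generated by the keys, the seed and all messages. The estimate $\hat g$ is $\mathcal F$-measurable, so Cauchy–Schwarz gives
$$\gamma\le\frac{\mathbb E\|\mathbb E[g\mid\mathcal F]\|^2}{\mathbb E\|g\|^2}. \tag{11}$$

The experts are independent given $\mathcal F$. For $i\ne j$, therefore,
$$\mathbb E\bigl\langle\mathbb E[g_l^i\mid\mathcal F],\,\mathbb E[g_l^j\mid\mathcal F]\bigr\rangle=\mathbb E\langle g_l^i,g_l^j\rangle=0 .$$
In particular, $\mathbb E\|g_l\|^2=1/B$. Lemma 2 and $\|g_l^i\|=1$ now give
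$$\frac{\mathbb E\|\mathbb E[g_l\mid\mathcal F]\|^2}{\mathbb E\|g_l\|^2}\le\frac1B\sum_{i=1}^B\Pr[l>L-m_i]+\varepsilon_1. \tag{12}$$

Let $N_i$ be the length of $w^i$. Each call hits at most one expert, so $\sum_i\mathbb EN_i\le tBL$. By Lemma 3, all the words are admissible outside an event of probability at most $2^{-n/8}$.

### D.2 Proof of Theorem 1

For an admissible word, Lemma 4(a) gives $\mathbf 1\{m_i=L\}\le N_i/c_s(L)$. Using (11) and (12) with $l=1$,
$$\gamma\le\frac{tL}{c_s(L)}+2^{-n/8}+\varepsilon_1\le\frac{t}{\kappa_s(L)}+\varepsilon .$$
If $T<c_s(L)$, no admissible word has $m_i=L$, and the first term is absent.

For the matching bound, use the estimator of Section 3.2. It makes at most $Bc_s(L)\le BL^2$ calls and stores $s$ keys exactly. Round the adjoint to multiples of $d^{-2}$ after each backward step. The experts are orthogonal, so the total error is at most $Ld^{-3/2}$.

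The adjoint takes $O(d\log d)\le n/2$ bits for large $n$, and each gradient block fits in one log entry. Thus Assumption 1 holds for large $n$, and the alignment tends to $\min\{1,t/\kappa_s(L)\}$. ∎

### D.3 Proofs of Theorem 2 and Corollary 1

All blocks have the same second moment. Averaging (12) over $l$ and applying (11) gives
$$\gamma\le\frac{1}{BL}\sum_i\mathbb E\,m_i+\varepsilon_1. \tag{13}$$
For an admissible word, Lemma 4(b) gives $m_i\le8N_i/\kappa_s(L)$. In every case $m_i\le L$. This proves Theorem 2.

Corollary 1 follows from Theorem 1, (4), and the identity $\gamma=\mathbb E\|g\|^2/\mathbb E\|\hat g\|^2$ for unbiased estimators. ∎

### D.4 Proof of Theorem 3

Given the seed, the algorithm is a protocol with $B=1$, $M=S+\Lambda$ and $T=pL\le L^2$. Hence $\varepsilon_1\le54L^6\sqrt{S+\Lambda}/d$.

A decreasing subsequence contains at most one read from each forward sweep, so $m_1\le p$. The derivation of (11)–(13) uses only the protocol structure. Thus (13) gives the first bound, and (11) with (12) at $l=1$ gives the second.

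To attain $p/L$, multiply the stored adjoint by $Q_{L-j+1}^\top$ when that matrix appears in sweep $j$, and log the result. This returns the top $p$ blocks of the gradient, and setting the other blocks to zero gives alignment $p/L$. ∎
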